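\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf A Conditionally Optimal Trade-off Between Computation and Loss in Worst-case Control with Partial Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how much optimality must be given up in worst-case control when computation is limited. We consider a fixed finite plant coupled to an arbitrary partially observed system of size $n$, which may emit several outputs between decisions, and we minimize the maximum instantaneous cost. For each $k$, we construct an approximate information state that is computed in time $O(n^k)$ per step. Its range and its control law depend on neither the partially observed system nor the horizon, and its loss is at most a computable constant $\beta_k$ of the plant. Next, we prove a converse. Under the strong exponential time hypothesis with polynomial advice, no deterministic controller whose running time is $n^{k+1-\delta}$, $\delta>0$, times a polynomial in the horizon guarantees a smaller loss. A second constant plays the same role for certifying the optimal cost. Finally, we bound these constants in examples. A hidden target on an empty grid can be tracked in linear time with loss at most one. In contrast, one free-standing rectangular obstacle forces a loss proportional to its perimeter on every polynomial-time controller, unless $\mathrm{P}=\mathrm{NP}$.
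\end{abstract}

\section{Introduction}

An agent in charge of a safety-critical system often sees only a part of the state and knows only the sets in which the disturbances lie. It then seeks a strategy that minimizes the largest cost it can incur. Such a strategy is given by a dynamic program (DP) over the \textit{conditional range}, i.e., the set of states that agree with the agent's memory \cite{BR}. Tracking this set is cheap. However, the DP may visit exponentially many sets, and an exact solution is intractable in general \cite{Reif}.

\textit{Approximate information states} address this difficulty by compressing the memory further, at a bounded loss. They were developed for stochastic control in \cite{SSSM}. Dave, Venkatesh, and Malikopoulos introduced them to worst-case control in \cite{DVM}, with extensions to instantaneous costs, learning, and discounted costs in \cite{DVM2,DFVM}. The loss bound in \cite{DVM} sums Hausdorff errors over the horizon. Its main example, the quantized conditional range, can still take exponentially many values. Moreover, these results evaluate a compression that has already been chosen. They leave open the question that motivates the theory: for a given amount of computation, what is the least possible loss, and which compression attains it?

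We answer this question, under a complexity hypothesis, for every fixed finite plant coupled to a large hidden system. The plant specifies what the agent can do and which cost functions can occur. The hidden system has size $n$ and arbitrary dynamics and sensors, and it may emit several outputs between decisions. The criterion is the maximum instantaneous cost. Our contributions are as follows.
(1) We construct an approximate information state that is computed in time $O(n^k)$ per step (Theorem \ref{thm_compute}). A single stationary law on this state has loss at most a constant $\beta_k$, for all hidden systems and horizons (Theorem \ref{thm_upper}).
(2) We prove that a smaller loss requires time $n^{k+1-o(1)}$ from any deterministic method, under the strong exponential time hypothesis (SETH) with polynomial advice (Theorem \ref{thm_lower}). This determines the least loss for every polynomial time budget. The same holds for certified bounds on the optimal cost (Corollary \ref{cor_main}).
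(3) We bound the constants for pursuit on the gridworlds of \cite{DVM}, where obstacles turn out to be a source of hardness, and for stable linear plants with convex costs (Theorems \ref{thm_grid} and \ref{thm_linear}).
The factors hidden in $O(n^k)$ depend on the plant and on $k$, and they can be very large.

Several ideas that we use come from other areas. Relaxations that examine $k$ constraints at a time are standard in planning \cite{HG} and constraint satisfaction \cite{FV}. Raghavendra \cite{Rag} showed that a single relaxation is conditionally optimal for all constraint satisfaction problems, and our result has a similar form. The closest lower bounds concern intersections of automata \cite{KLV,Lampis,CR}. In particular, we take from \cite{KLV} the idea of checking a subset sum modulo several primes. Those bounds concern exact decision problems. To the best of our knowledge, matching bounds on the loss of a feedback controller were not previously known.

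The paper is organized as follows. Section \ref{sec_model} gives the model, and Section \ref{sec_dp} gives the exact DP and defines the constants. Section \ref{sec_ais} constructs the approximate information state, and Section \ref{sec_lower} proves the converse. Section \ref{sec_examples} contains the examples, whose derivations are in the appendices. Section \ref{sec_conclusion} concludes.

\section{Model}\label{sec_model}

\subsection{Notation and Preliminaries}

We use uncertain variables as in \cite{Nair,DVM}. Upper case letters denote variables, lower case letters denote realizations, and $[[X|y]]$ is the set of realizations of $X$ that are consistent with $Y=y$. For nonnegative functions, $\leq$ is the pointwise order and $\vee$ is the pointwise maximum. An empty maximum is $0$, and $x^+:=\max\{x,0\}$. All algorithms are deterministic and run on a word RAM.

\subsection{Problem Formulation}

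The agent makes decisions at $t=0,\dots,T$ in a system with two parts.

\textit{1) The plant} has a perfectly observed state $A_t\in\mathcal{A}$, which starts at a given $a_0$. The agent selects $U_t$ from a nonempty set $\mathcal{U}(A_t)$, and $A_{t+1}=f(A_t,U_t,W_t)$ for a disturbance $W_t\in\mathcal{W}$. The plant sends the command $S_t=\chi(A_t,U_t)\in\mathcal{S}$ to the hidden system. Let $\mathcal{D}:=\{(a,u):u\in\mathcal{U}(a)\}$. The description of the plant also includes a set $\mathcal{C}$ of cost functions $c:\mathcal{D}\to\mathbb{R}_{\geq0}$, with $0\in\mathcal{C}$.

\textit{2) The hidden system} runs on a clock with ticks $\ell=0,\dots,H$. Decision $t$ is made at tick $\tau_t$, where $0\leq\tau_0<\dots<\tau_T=H$. The state $Z_\ell$ lies in a finite set $\mathcal{Z}_\ell$, and $Z_0\in\mathcal{Z}_0$ is arbitrary. The dynamics are given by finite sets $\Delta_\ell$ of transitions $(z,s,y,z')$. Such a transition means that, under command $s$, the state can move from $z\in\mathcal{Z}_\ell$ to $z'\in\mathcal{Z}_{\ell+1}$ and emit the output $y$. Every pair $(z,s)$ has at least one transition. The command $S_t$ is applied at tick $\tau_t$, and at all other ticks the transitions do not depend on the command. Each $z\in\mathcal{Z}_{\tau_t}$ is assigned a cost function $c_z\in\mathcal{C}$. The \textit{size} of the hidden system is $n:=\max_\ell(|\mathcal{Z}_\ell|+|\Delta_\ell|)$.

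The disturbances, the initial state $Z_0$, and the choices of transitions are independent. The memory $M_t$ consists of $A_{0:t}$, $U_{0:t-1}$, and all outputs up to tick $\tau_t$. A strategy $\boldsymbol{g}$ selects $U_t=g_t(M_t)$. As in \cite{DVM2}, its performance is the maximum instantaneous cost
\begin{equation}
\mathcal{J}(\boldsymbol{g}):=\max\ \max_{t=0,\dots,T}c_{Z_{\tau_t}}(A_t,U_t),
\end{equation}
where the outer maximum is over all uncertainties. We write $\mathcal{J}^*:=\min_{\boldsymbol{g}}\mathcal{J}(\boldsymbol{g})$.

\begin{assumption}\label{as_finite}
The plant is fixed, the sets $\mathcal{D},\mathcal{W},\mathcal{S},\mathcal{C}$ are finite, and the costs are rational. Implied constants may depend on the plant and on the integer $k$ introduced below.
\end{assumption}

Assumption \ref{as_finite} is in force everywhere except in Subsection \ref{sub_linear} and Appendix B.

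A \textit{controller} is an algorithm that maps a hidden system and a realization of the memory to an action. It has \textit{loss} $\epsilon$ if the resulting strategy satisfies $\mathcal{J}(\boldsymbol{g})\leq\mathcal{J}^*+\epsilon$ for every hidden system. A \textit{certifier} with \textit{gap} $\epsilon$ is an algorithm that maps every hidden system to a number in $[\mathcal{J}^*,\mathcal{J}^*+\epsilon]$. An algorithm has \textit{exponent} $\gamma\geq1$ if it runs in time $n^\gamma(H+2)^{O(1)}$, including all offline work that depends on the hidden system.

\begin{problem}\label{problem_1}
Given the plant and $\gamma\geq1$, find the least loss of a controller, and the least gap of a certifier, with exponent $\gamma$.
\end{problem}

\begin{remark}
The terminal cost problem of \cite{DVM} fits this model. Take a plant with one state, the command $S_t=U_t$, one tick per decision, and zero costs before $T$. A component that the agent observes and steers, such as its own position, can instead be placed in the plant. This exposes structure that an algorithm can use.
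\end{remark}

\section{Dynamic Programs and Scenario Trees}\label{sec_dp}

In this section, we write the exact DP on a tree and use such trees to define two constants of the plant. For $q:\mathcal{D}\to\mathbb{R}_{\geq0}$ and $s\in\mathcal{S}$, let
\begin{equation*}
(\Phi_sq)(a,u):=\max_{w\in\mathcal{W}}\ \min_{u'\in\mathcal{U}(f(a,u,w))}q\big(f(a,u,w),u'\big)
\end{equation*}
if $\chi(a,u)=s$, and $(\Phi_sq)(a,u):=0$ otherwise. Let $\nu(q):=\min_{u\in\mathcal{U}(a_0)}q(a_0,u)$. Both maps are monotone, and $\Phi_s0=0$.

The conditional range is $P_t:=[[Z_{\tau_t}|m_t]]$. The standard DP \cite{BR,DVM2} assigns to each range $P$ a function on $\mathcal{D}$,
\begin{equation}\label{eq_dp}
Q_t(P)=\bigvee_{z\in P}c_z\vee\bigvee_{s,P'}\Phi_sQ_{t+1}(P'),
\end{equation}
where $P'$ runs over the ranges that can follow $P$ under command $s$. The last term is absent at $t=T$. The optimal cost is $\mathcal{J}^*=\max_{P_0}\nu(Q_0(P_0))$, where $P_0$ runs over the possible initial ranges.

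\begin{definition}
A \textit{scenario tree} is a finite tree with root $o$, together with a finite set of \textit{marks}. The edge into each node $v\neq o$ has a label $s(v)\in\mathcal{S}$. Each mark $i$ is located at a node and has a cost function $c_i\in\mathcal{C}$. For a set $I$ of marks, let
\begin{equation}\label{eq_tree}
Q_v^I:=\bigvee_{i\in I\text{ at }v}c_i\vee\bigvee_{v'\text{ child of }v}\Phi_{s(v')}Q_{v'}^I.
\end{equation}
We write $Q_v$ when $I$ contains all marks.
\end{definition}

A mark stands for one scenario, namely a sequence of observations that ends in one cost. The function $Q_v^I$ is the cost-to-go when only the scenarios in $I$ are charged, and it is nondecreasing in $I$. Unfolding \eqref{eq_dp} from $(t,P)$ gives a scenario tree $\mathcal{T}_t(P)$ with $Q_o=Q_t(P)$. Each node of this tree has one mark for each state in its range, and one child for each command and feasible output string.

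Fix an integer $k\geq1$. For a scenario tree, define
\begin{equation}
V^k:=\max_{|I|\leq k}\nu(Q_o^I),\qquad b_v:=\bigvee_{|I|\leq k}Q_v^I.
\end{equation}
If the path to $v$ is $o=v_0,\dots,v_t=v$, let
\begin{equation}\label{eq_lambda}
\lambda(v):=\nu\big(b_{v_0}\vee\Phi_{s(v_1)}(b_{v_1}\vee\cdots\Phi_{s(v_t)}(b_{v_t})\cdots)\big).
\end{equation}
This is a lower bound on the optimal cost. It is available to an agent who has reached $v$ and has examined $k$ scenarios at a time at each node on the way. We measure costs in excess of this bound by
\begin{equation}\label{eq_R}
R_v:=\bigvee_{i\text{ at }v}\big(c_i-\lambda(v)\big)^+\vee\bigvee_{v'\text{ child of }v}\Phi_{s(v')}R_{v'}.
\end{equation}

\begin{definition}\label{def_constants}
The \textit{certification gap} and the \textit{control gap} of the plant are
\begin{equation}
\alpha_k:=\sup\big(\nu(Q_o)-V^k\big),\qquad\beta_k:=\sup\nu(R_o),
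\end{equation}
where both suprema are over all scenario trees.
\end{definition}

Both constants are nonincreasing in $k$. Since $\lambda(v)\geq\nu(b_o)\geq V^k$, induction from the leaves gives $R_v\leq(Q_v-V^k)^+$. Thus, $0\leq\beta_k\leq\alpha_k$.

\section{Approximate Information State}\label{sec_ais}

In this section, we compress the conditional range by recording how many scenarios are needed to establish each lower bound on the cost-to-go. Then, we compute this compression and use it in an approximate DP.

Let $\Lambda$ be the set of values of the functions in $\mathcal{C}$, and let $\mathcal{F}$ be the finite set of functions from $\mathcal{D}$ to $\Lambda$. The set $\mathcal{F}$ is closed under $\vee$ and $\Phi_s$.

\begin{definition}
A \textit{profile} is a map $\rho:\mathcal{F}\to\{0,\dots,k+1\}$ with $\rho(0)=0$ and $\rho(q\vee q')\leq\rho(q)+\rho(q')$ for all $q,q'$. We set $b(\rho):=\bigvee\{q:\rho(q)\leq k\}$. We write $\rho\to_s\rho'$ if $\rho(\Phi_sq)\leq\rho'(q)$ for all $q\in\mathcal{F}$.
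\end{definition}

A labeling of the nodes of a scenario tree by profiles $\rho_v$ is \textit{consistent} if $\rho_v(c_i)\leq1$ for every mark $i$ at $v$, and $\rho_v\to_{s(v')}\rho_{v'}$ for every child $v'$ of $v$.

\begin{lemma}\label{lem_profile}
Every consistent labeling satisfies $b_v\leq b(\rho_v)$ for all $v$. The \emph{canonical} labeling
\begin{equation}\label{eq_canonical}
\rho_v(q):=\min\big(\{|I|:Q_v^I\geq q\}\cup\{k+1\}\big)
\end{equation}
is consistent and satisfies $b_v=b(\rho_v)$.
\end{lemma}

\begin{proof}
For a consistent labeling, apply $\rho_v$ to \eqref{eq_tree}. This gives
\begin{equation*}
\rho_v(Q_v^I)\leq|\{i\in I\text{ at }v\}|+\sum_{v'\text{ child of }v}\rho_{v'}(Q_{v'}^I).
\end{equation*}
By induction from the leaves, $\rho_v(Q_v^I)$ is at most the number of marks of $I$ at or below $v$. Hence, $Q_v^I\leq b(\rho_v)$ whenever $|I|\leq k$.

The map \eqref{eq_canonical} is a profile because $Q_v^{I\cup I'}\geq Q_v^I\vee Q_v^{I'}$. It is consistent because $Q_v^{\{i\}}\geq c_i$ for $i$ at $v$, and because $Q_{v'}^I\geq q$ implies $Q_v^I\geq\Phi_{s(v')}q$. The equality $b_v=b(\rho_v)$ follows from the definitions.
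\end{proof}

Let $\Omega$ be the finite set of monotone maps from $\mathcal{F}$ to $\Lambda$. For $\omega\in\Omega$, define $\omega[\rho,s]\in\Omega$ by
\begin{equation}
\omega[\rho,s](q):=\omega\big(b(\rho)\vee\Phi_sq\big).
\end{equation}

\begin{definition}\label{def_ais}
The \textit{approximate information state of order $k$} has the realization $\hat{\pi}_t:=(a_t,\rho_t,\omega_t)$. Here, $\rho_t$ is the canonical profile at the root of $\mathcal{T}_t(P_t)$, $\omega_0:=\nu$, and $\omega_{t+1}:=\omega_t[\rho_t,s_t]$.
\end{definition}

The state $\hat{\pi}_t$ lies in a finite set that depends only on the plant and on $k$. The component $\omega_t$ summarizes the past, much like a work function in online algorithms \cite{KP}. As with the quantized range of \cite{DVM}, the agent tracks $P_t$ and compresses it before each decision.

\subsection{Computation}

Although $\mathcal{T}_t(P)$ can be exponentially large, we can find its profile without building it. Let $\mathcal{J}_k\leq\mathcal{J}^*$ be the largest value of $V^k$ over the trees $\mathcal{T}_0(P_0)$.

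\begin{theorem}\label{thm_compute}
After $O((H+1)n^k)$ offline operations, $\mathcal{J}_k$ is known, and $\hat{\pi}_t$ can be maintained with $O(n^k)$ operations per tick.
\end{theorem}

\begin{proof}
We use a recursion over tuples in the style of \cite{DW}. Let $\mathbf{z}\in\mathcal{Z}_{\tau_t}^j$ and $\mathbf{z}'\in\mathcal{Z}_{\tau_{t+1}}^j$, where $1\leq j\leq k$ and entries may repeat. We say that $\mathbf{z}'$ is an $s$-successor of $\mathbf{z}$ if, under command $s$, each entry of $\mathbf{z}$ can move to the corresponding entry of $\mathbf{z}'$ with the same output string. Let $\mathcal{G}_t(\mathbf{z})\subseteq\mathcal{F}$ consist of

(a) the function $c_z$, if $\mathbf{z}=(z)$;

(b) all $\Phi_sq$, where $q\in\mathcal{G}_{t+1}(\mathbf{z}')$ for an $s$-successor $\mathbf{z}'$, if $t<T$;

(c) all $q\vee q'$, where $q\in\mathcal{G}_t(\mathbf{z}^1)$ and $q'\in\mathcal{G}_t(\mathbf{z}^2)$ for a partition of $\mathbf{z}$ into two nonempty subtuples.

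We prove two claims about $\mathcal{T}_t(P)$ by backward induction on $t$ and, for each $t$, by induction on $j$.

First, if $\mathbf{z}\in P^j$ and $q\in\mathcal{G}_t(\mathbf{z})$, then $q\leq Q_o^I$ for some $I$ with $|I|\leq j$. In case (a), take the mark of $z$. In case (b), all entries of $\mathbf{z}'$ lie in the range of one child, so the hypothesis applies there. In case (c), take the union of the two sets of marks.

Second, if $|I|=j$, then $Q_o^I\in\mathcal{G}_t(\mathbf{z})$ for some $\mathbf{z}\in P^j$. Split $I$ into its individual marks at the root and its nonempty parts in the subtrees of the children. Case (a) covers each mark at the root. For the part in the subtree of a child, the hypothesis gives a tuple in that child's range. Its entries have predecessors in $P$ with the same output string, so case (b) applies. Concatenating the tuples and using (c) yields \eqref{eq_tree}.

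Consequently, for $q\neq0$, the number $\rho_t(q)$ is the least $j$ such that $q$ is at most some element of $\mathcal{G}_t(\mathbf{z})$ with $\mathbf{z}\in P_t^j$. It is $k+1$ if there is no such $j\leq k$. Reading it from the tables takes $O(n^k)$ operations. Updating the conditional range takes $O(n)$ per tick.

To build the tables, propagate the sets in (b) backward one tick at a time, by scanning all $j$-tuples of transitions with a common command and output. This takes $O(n^k)$ operations on subsets of $\mathcal{F}$ per tick. The same scan, run forward from $\mathcal{Z}_0^j$, finds the tuples $\mathbf{z}$ that lie in a common initial range. By the two claims, $\mathcal{J}_k$ is the largest $\nu(q)$ with $q\in\mathcal{G}_0(\mathbf{z})$ for such a tuple.
\end{proof}

\subsection{Approximate Dynamic Program}

The approximate DP allows every cost and every next profile that is consistent with the current profile. Starting from $\hat{Q}^{-1}:=0$, define
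\begin{multline}\label{eq_adp}
\hat{Q}^{j}(\rho,\omega):=\bigvee_{c\in\mathcal{C}:\,\rho(c)\leq1}\big(c-\omega(b(\rho))\big)^+\\
\vee\bigvee_{s,\rho':\,\rho\to_s\rho'}\Phi_s\hat{Q}^{j-1}\big(\rho',\omega[\rho,s]\big).
\end{multline}
The iterates are nondecreasing and take values in a finite set. Hence, they reach a fixed point $\hat{Q}$. The control law is
\begin{equation}\label{eq_law}
\hat{g}(a,\rho,\omega)\in\arg\min_{u\in\mathcal{U}(a)}\hat{Q}(\rho,\omega)(a,u).
\end{equation}
Neither \eqref{eq_adp} nor \eqref{eq_law} involves the hidden system or the horizon.

\begin{theorem}\label{thm_upper}
For every hidden system, the strategy $\hat{\boldsymbol{g}}$ given by $u_t=\hat{g}(\hat{\pi}_t)$ satisfies
\begin{equation}\label{eq_loss}
\mathcal{J}(\hat{\boldsymbol{g}})\leq\mathcal{J}^*+\beta_k.
\end{equation}
If the same law is started from $\omega_0=0$, the resulting strategy $\hat{\boldsymbol{g}}^0$ satisfies
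\begin{equation}\label{eq_cert}
\mathcal{J}_k\leq\mathcal{J}^*\leq\mathcal{J}(\hat{\boldsymbol{g}}^0)\leq\mathcal{J}_k+\alpha_k.
\end{equation}
Both constants can be computed from the plant, since
\begin{align}
\beta_k&=\max_\rho\nu\big(\hat{Q}(\rho,\nu)\big),\label{eq_beta}\\
\alpha_k&=\max_\rho\Big(\nu\big(\hat{Q}(\rho,0)\big)-\max_{q:\,\rho(q)\leq k}\nu(q)\Big).\label{eq_alpha}
\end{align}
\end{theorem}

\begin{proof}
We first prove \eqref{eq_beta} and \eqref{eq_alpha}. In a tree labeled by profiles, set $\omega_o:=\nu$ and $\omega_{v'}:=\omega_v[\rho_v,s(v')]$ for each child $v'$ of $v$. Then, $\omega_v(b(\rho_v))$ is the expression \eqref{eq_lambda} with each $b_{v_h}$ replaced by $b(\rho_{v_h})$.

Fix $\rho$, and choose $j\geq0$ with $\hat{Q}^j=\hat{Q}$. Consider the tree whose nodes are the chains $\rho\to_{s_0}\rho^1\to_{s_1}\cdots$ with at most $j$ arrows. Label each node $v$ by its last profile $\rho_v$ and its incoming edge by its last command. Give $v$ one mark for each $c\in\mathcal{C}$ with $\rho_v(c)\leq1$. This labeling is consistent, so Lemma \ref{lem_profile} gives $\lambda(v)\leq\omega_v(b(\rho_v))$. Comparing \eqref{eq_R} with \eqref{eq_adp} from the leaves upward yields $\hat{Q}(\rho,\nu)\leq R_o$. This tree also has $Q_o=\hat{Q}(\rho,0)$. Furthermore, the proof of Lemma \ref{lem_profile} gives $\rho(Q_o^I)\leq|I|$, so $V^k\leq\max_{\rho(q)\leq k}\nu(q)$. Thus, the right sides of \eqref{eq_beta} and \eqref{eq_alpha} are at most $\beta_k$ and $\alpha_k$.

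Conversely, give an arbitrary scenario tree its canonical labeling. Then, $\lambda(v)=\omega_v(b(\rho_v))$ and $V^k=\max_{\rho_o(q)\leq k}\nu(q)$. Since $\hat{Q}$ is a fixed point of \eqref{eq_adp}, induction from the leaves gives $R_v\leq\hat{Q}(\rho_v,\omega_v)$ and $Q_v\leq\hat{Q}(\rho_v,0)$. This proves the reverse inequalities.

Next, consider a trajectory under $\hat{\boldsymbol{g}}$, and let $e_t:=\hat{Q}(\rho_t,\omega_t)(a_t,u_t)$. By Lemma \ref{lem_profile}, we have $\rho_t\to_{s_t}\rho_{t+1}$ and $\rho_t(c_z)\leq1$ for all $z\in P_t$. Hence, \eqref{eq_adp} and \eqref{eq_law} imply $e_{t+1}\leq e_t$ and
\begin{equation}\label{eq_pathwise}
c_z(a_t,u_t)\leq e_0+\omega_t(b(\rho_t))\quad\text{for all }z\in P_t.
\end{equation}
By \eqref{eq_beta}, $e_0\leq\beta_k$. For the second term, note that $b(\rho_t)\leq Q_t(P_t)$. Together with \eqref{eq_dp}, this gives $\omega_{t+1}(Q_{t+1}(P_{t+1}))\leq\omega_t(Q_t(P_t))$. Therefore,
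\begin{equation*}
\omega_t(b(\rho_t))\leq\omega_t(Q_t(P_t))\leq\nu(Q_0(P_0))\leq\mathcal{J}^*,
\end{equation*}
which proves \eqref{eq_loss}. If $\omega_0=0$, then $\omega_t=0$ for all $t$, and $e_0\leq\mathcal{J}_k+\alpha_k$ by \eqref{eq_alpha}. Then, \eqref{eq_pathwise} proves \eqref{eq_cert}.
\end{proof}

\begin{remark}
The approximate DP admits many trajectories that the hidden system cannot produce. By Lemma \ref{lem_profile}, no $k$ of them establish a lower bound beyond those in the initial profile. This holds at any depth, which is why the loss does not accumulate over time.
\end{remark}

\section{Optimality of the Approximation}\label{sec_lower}

In this section, we show that a fast algorithm which improves on $\alpha_k$ or $\beta_k$ yields a fast algorithm for Subset Sum. An instance of size $(L,B)$, with $L\geq1$ and $B\geq2$, is a vector $x\in\{0,\dots,B\}^{L+1}$. It is \textit{positive} if $\sum_{l=1}^Ly_lx_l=x_0$ has a solution $y\in\{0,1\}^L$, and \textit{negative} otherwise.

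\begin{definition}
Let $\theta$ be the infimum of all $\sigma\geq0$ such that Subset Sum can be decided in time $B^\sigma(L\log B)^{O(1)}$, given an advice string of length $(L\log B)^{O(1)}$ that depends only on $(L,B)$.
\end{definition}

Bellman's DP gives $\theta\leq1$. SETH with polynomial advice states that, for each $\delta>0$, there is a clause width for which satisfiability with $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$, even with advice of polynomial length. This hypothesis implies $\theta=1$. Indeed, for every width and $\delta>0$, the deterministic reduction of \cite{ABHS} maps a formula, in time $2^{\delta N}N^{O(1)}$, to a disjunction of instances with $L=O(N)$ and $B=O(2^{(1+\delta)N})$. These instances can be padded to one size and given the same advice. Likewise, sparsification \cite{IPZ} and the usual reduction from 3-SAT show that the weaker exponential time hypothesis, with polynomial advice, implies $\theta>0$.

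\begin{theorem}\label{thm_lower}
Let $k\geq1$. If there is a certifier with exponent $\gamma$ and gap $\epsilon<\alpha_k$, or a controller with exponent $\gamma$ and loss $\epsilon<\beta_k$, then $\gamma\geq\theta(k+1)$.
\end{theorem}

We first describe the hidden systems used in the proof. Fix a scenario tree of depth $T$ with marks $1,\dots,N$. Number the children of each node by distinct elements of $\{1,\dots,K\}$. The tree is a constant of the reduction. Let $p_1,\dots,p_N$ be the first $N$ primes larger than $(LB)^{1/(k+1)}$. By Bertrand's postulate, they are $O((LB)^{1/(k+1)})$.

The hidden state consists of a mark $i$, a node $v$, a residue modulo $p_i$, and a switch. The mark is arbitrary, never changes, and is never revealed. Initially, $v=o$ and the switch is on. The cost function at a decision is $c_i$ if the switch is on and $i$ is located at $v$, and it is $0$ otherwise. Under command $s$, the system moves to any child $v'$ with $s(v')=s$ and outputs its number. If there is no such child, it enters an absorbing state with zero cost.

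Before a decision, we may insert a \textit{filter} for an instance $x$. During $L$ ticks, the system outputs arbitrary bits $y_1,\dots,y_L$ and computes $\sum_ly_lx_l-x_0$ modulo $p_i$. If the result is nonzero, the switch is turned off permanently. With at most one filter per decision, we have $n=O((LB)^{1/(k+1)})$ and $H=O(L)$.

For each $i$, the outputs determine the rest of the hidden state. Thus, outside the absorbing state, the conditional range at a decision is described by a pair $(v,I)$, where $I$ is the set of marks whose switch is on. We denote its value in \eqref{eq_dp} by $Q(v,I)$.

\begin{lemma}\label{lem_filter}
If the output of a filter solves its instance, then $I$ is unchanged. Otherwise, $|I|\leq k$ after the filter. Furthermore, $Q(v,I)\leq Q_v^I$, with equality if no filters remain.
\end{lemma}

\begin{proof}
The integer $\sum_ly_lx_l-x_0$ has absolute value at most $LB$, whereas any $k+1$ of the primes have a product larger than $LB$. Thus, either it is zero or at most $k$ of the primes divide it. The last claim follows by comparing \eqref{eq_dp} with \eqref{eq_tree} from the leaves upward, since filters can only shrink $I$.
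\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_lower}]
For a certifier, choose a tree with $\nu(Q_o)>V^k+\epsilon$. Use one filter, for $x$, before the first decision. By Lemma \ref{lem_filter}, $\mathcal{J}^*=\nu(Q_o)$ if $x$ is positive, and $\mathcal{J}^*\leq V^k$ otherwise. The certifier separates these cases in time $B^{\gamma/(k+1)}(L\log B)^{O(1)}$. Hence, $\theta\leq\gamma/(k+1)$.

A controller does not report a value, and its mistakes may occur only after solutions of earlier filters have been observed. We will supply those solutions as advice. A related use of advice appears in \cite{KPT}. Choose a tree with $\nu(R_o)>\epsilon\geq0$.

\textit{Step 1: A rule for the adversary.} Suppose that $\min_uR_v(a,u)>\epsilon$ and the agent selects $u$. By \eqref{eq_R}, at least one of two cases holds. In the first, a mark $i$ at $v$ satisfies
\begin{equation}\label{eq_caught}
c_i(a,u)>\lambda(v)+\epsilon,
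\end{equation}
and we define the \textit{response} to be $0$. Otherwise, there are a child $v'$ with $s(v')=\chi(a,u)$ and a disturbance $w$ such that $\min_{u'}R_{v'}(f(a,u,w),u')>\epsilon$. We fix such a pair, and the response is the number of $v'$. This rule is a fixed finite table. Starting from $(o,a_0)$, it responds with $0$ by time $T$.

\textit{Step 2: An experiment.} Let $\mu_0$ and $\mu_1$ be any distributions on the negative and positive instances of size $(L,B)$, respectively. Draw $\iota_0,\dots,\iota_T$ independently and uniformly from $\{0,\dots,K\}$. For $0\leq t\leq T$ and $1\leq j\leq K$, independently draw $x^{t,j}$ from $\mu_1$ if $j=\iota_t$, and from $\mu_0$ otherwise. Form the hidden system with $\tau_0=0$ that runs the filter for $x^{t,j}$ after moving from depth $t$ to a child numbered $j$.

Run the controller on this system, and let $j_t$ be the response at time $t$. If $j_t=\iota_t\neq0$, apply the disturbance given by the rule, move to that child, output a fixed solution of $x^{t,\iota_t}$, and continue. Otherwise, the experiment ends. It \textit{succeeds} if it ends with $j_t=\iota_t=0$.

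\textit{Step 3: The experiment never succeeds.} Suppose that it succeeds after visiting $v_0,\dots,v_t$. Let $I^*$ be the set of all marks. All switches are still on, so \eqref{eq_caught} shows that the controller has worst-case cost larger than $\lambda(v_t)+\epsilon$.

Now consider a range $(v',I)$ that can follow $(v_h,I^*)$, where $h\leq t$. By Lemma \ref{lem_filter}, either $h<t$ and this range is $(v_{h+1},I^*)$, or $|I|\leq k$. In the latter case,
\begin{equation*}
\Phi_{s(v')}Q(v',I)\leq\Phi_{s(v')}Q_{v'}^I\leq Q_{v_h}^I\leq b_{v_h}.
\end{equation*}
The cost function of each mark at $v_h$ is also at most $b_{v_h}$. Thus, $Q(v_t,I^*)\leq b_{v_t}$ and, for $h<t$,
\begin{equation*}
Q(v_h,I^*)\leq b_{v_h}\vee\Phi_{s(v_{h+1})}Q(v_{h+1},I^*).
\end{equation*}
By \eqref{eq_lambda}, $\mathcal{J}^*=\nu(Q(o,I^*))\leq\lambda(v_t)$. This contradicts the assumption that the controller has loss $\epsilon$.

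\textit{Step 4: A test distinguishes $\mu_0$ from $\mu_1$.} Let $E_t$ be the event that the experiment reaches decision $t$, and let $E_t':=E_t\cap\{j_t=\iota_t\}$. These events can be evaluated without a solution of $x^{t,\iota_t}$. Therefore, they remain well defined when that instance is replaced by any other.

A \textit{test} is specified by a time $t$, a vector $\iota$ with $\iota_t\neq0$, all instances other than $x^{t,\iota_t}$, the solutions for the positive instances before time $t$, and one of $E_t$, $E_t'$, or their complements. It inserts its input as $x^{t,\iota_t}$ and accepts if the chosen event occurs. Each test has a description of $O(L\log B)$ bits and runs in time $B^{\gamma/(k+1)}(L\log B)^{O(1)}$.

We claim that some test has an acceptance probability under $\mu_1$ that exceeds its acceptance probability under $\mu_0$ by at least
\begin{equation*}
\eta:=\frac{(K+1)^{-(T+1)}}{4(T+1)}.
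\end{equation*}
Suppose not. For a given $t$, modify the experiment by drawing all of $x^{t,1},\dots,x^{t,K}$ from $\mu_0$. Conditioning on the remaining data shows that this changes $\Pr(E_t)$ and $\Pr(E_t')$ by at most $\eta$ each. In the modified experiment, $\iota_t$ is independent of the hidden system and of the play through the response $j_t$. Hence, in the original experiment,
\begin{equation*}
\Pr(E_t')\geq\frac{\Pr(E_t)}{K+1}-2\eta.
\end{equation*}
By Step 3, $E_t'=E_{t+1}$ for $t<T$, and $E_T'$ is empty. However, iterating the last inequality from $\Pr(E_0)=1$ gives
\begin{equation*}
\Pr(E_T')\geq(K+1)^{-(T+1)}-2(T+1)\eta>0.
\end{equation*}
This contradiction proves the claim.

\textit{Step 5: Amplification.} We use a standard minimax argument, as in \cite{Imp}. One player selects a negative instance $x^-$ and a positive instance $x^+$. The other selects a test $\zeta$ and receives $\zeta(x^+)-\zeta(x^-)$. By Step 4, this finite game has value at least $\eta$. Thus, there is a distribution on tests under which the acceptance probability of each positive instance exceeds that of each negative instance by at least $\eta$.

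There are $(B+1)^{L+1}$ instances. By Hoeffding's inequality and a union bound, some list of $O(\eta^{-2}L\log B)$ tests reproduces all their acceptance probabilities within $\eta/3$. With this list and a threshold as advice, we decide every instance in time $B^{\gamma/(k+1)}(L\log B)^{O(1)}$. Hence, $\theta\leq\gamma/(k+1)$.
\end{proof}

We can now answer Problem \ref{problem_1}.

\begin{corollary}\label{cor_main}
Assume SETH with polynomial advice, or just $\theta=1$. Then, for every finite plant and every $\gamma\geq1$, the least loss of a controller with exponent $\gamma$ is $\beta_{\lfloor\gamma\rfloor}$, and the least gap of a certifier with exponent $\gamma$ is $\alpha_{\lfloor\gamma\rfloor}$.

If we assume only $\theta>0$, then the least loss and gap in polynomial time are $\lim_k\beta_k$ and $\lim_k\alpha_k$, respectively.
\end{corollary}

\begin{proof}
Let $k=\lfloor\gamma\rfloor$. By Theorems \ref{thm_compute} and \ref{thm_upper}, the controller $\hat{\boldsymbol{g}}$ and the certificate $\mathcal{J}_k+\alpha_k$ attain the stated values. Theorem \ref{thm_lower} excludes smaller ones because $\gamma<k+1$. For the second claim, \eqref{eq_beta} and \eqref{eq_alpha} show that $\beta_k$ and $\alpha_k$ are differences of elements of $\Lambda$. Thus, both sequences are eventually constant, and their limits are attained at a finite order. For any $\gamma$, Theorem \ref{thm_lower} with $\theta(k+1)>\gamma$ excludes smaller values.
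\end{proof}

\begin{remark}
Corollary \ref{cor_main} covers all deterministic methods, whether or not they use an information state. The lower bounds are worst cases over all hidden systems, including those with costs before time $T$. For certifiers, the proof needs extra ticks only before the first decision. For controllers, it needs them between decisions. We do not claim that $\beta_k$ is always optimal when there is exactly one tick per decision.
\end{remark}

\section{Examples}\label{sec_examples}

In this section, we bound the constants for two classes of plants. Both have no plant disturbance and a single command, so the agent does not influence the hidden system. For such plants, \eqref{eq_lambda} has a simple meaning:

\smallskip
\noindent$(*)$ $\lambda(v)\leq\kappa$ if and only if there is a plant trajectory $(a_h,u_h)$ along the path $v_0,\dots,v_t=v$ such that $Q_{v_h}^I(a_h,u_h)\leq\kappa$ for all $h\leq t$ and all $|I|\leq k$.

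\subsection{Gridworld Pursuit}

Consider a rectangular grid whose free cells are connected, and let $d$ be the shortest path distance. The agent stays in place or moves to a free cell among its four neighbors. We let the action $u$ be its new cell. The cost functions are $0$ and $c_x(a,u)=d(u,x)$, where the free cell $x$ is the position of a target. The target's motion, its internal modes, and the sensor form an arbitrary hidden system. The example in \cite{DVM} is a special case with a terminal cost, in which the target runs one step ahead of its outputs. Here, the distance may be charged at any set of times.

\begin{theorem}\label{thm_grid}
1) Without obstacles, $\beta_1\leq1$ and $\alpha_2\leq1$. An explicit controller has loss $1$ and uses $O((H+1)n)$ arithmetic operations, regardless of the size of the grid. If diagonal moves are allowed, all three bounds become $0$.

2) With four-neighbor moves, suppose that a rectangular obstacle is surrounded by a ring of $2r$ free cells. Then, $\beta_k\geq(r-3)/4$ for all $k$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time controller has loss less than $(r-3)/4$, even with one tick per decision.
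\end{theorem}

The derivation is in Appendix A. In part 1, the controller extracts only four integers from the conditional range.

\subsection{Linear Plants with Convex Costs}\label{sub_linear}

Definition \ref{def_constants} also makes sense for compact plants with continuous data. Let $\mathcal{A}\subset\mathbb{R}^{d_a}$ and $\mathcal{U}\subset\mathbb{R}^{d_u}$ be compact and convex, with $\mathcal{D}=\mathcal{A}\times\mathcal{U}$. Let $f(a,u)=Fa+Gu\in\mathcal{A}$, where $F$ has spectral radius less than one. Let all costs be continuous, convex in $(a,u)$, and $L_c$-Lipschitz in $a$.

\begin{theorem}\label{thm_linear}
1) If $N\geq1$ is an integer and $k\geq(d_a+d_u+1)^N$, then
\begin{equation*}
\beta_k\leq\alpha_k\leq\frac{L_c\operatorname{diam}(\mathcal{A})}{N}\sum_{j\geq0}\|F^j\|.
\end{equation*}
2) There is one such plant, with $d_a=d_u=2$, for which $\beta_k\geq1/(2\lceil\log_2k\rceil+10)$ for all $k$.
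\end{theorem}

Thus, both gaps are $O(1/\log k)$ for this class, and the order cannot be improved. The derivation is in Appendix B.

\section{Conclusion}\label{sec_conclusion}

In this paper, we constructed a sequence of approximate information states for a finite plant coupled to a partially observed system. The state of order $k$ costs $O(n^k)$ operations per step and has a loss bound that is independent of the horizon. Under SETH with polynomial advice, this sequence attains the least loss for every polynomial time budget in our model. Three questions remain. Our general control law is a table whose size can be doubly exponential in the size of the plant, and it would be useful to know when it has a compact form such as the one in Theorem \ref{thm_grid}. The exact trade-off with one tick per decision is open. So is the trade-off for additive costs.

\section*{Appendix A - Derivation for Gridworld Pursuit}

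In this appendix, we prove Theorem \ref{thm_grid}. A strategy on a scenario tree assigns a cell to each node. Adjacent nodes receive cells at distance at most one, and the root receives a cell in $\mathcal{U}(a_0)$. We discard marks with the zero cost function and denote the target of mark $i$ by $x_i$.

\begin{proof}[Proof of part 1]
For $x=(x^1,x^2)\in\mathbb{Z}^2$, let $\xi^\pm(x):=x^1\pm x^2$. Then, $d(x,x')=\max_\pm|\xi^\pm(x)-\xi^\pm(x')|$, and the four moves change $(\xi^+,\xi^-)$ by the four vectors $(\pm1,\pm1)$. Fix $\xi\in\{\xi^+,\xi^-\}$. If mark $i$ lies $D(v,i)\geq0$ levels below $v$, then $Q_v^{\{i\}}(a,u)=(d(u,x_i)-D(v,i))^+$. Taking extrema over these marks, define
\begin{align*}
\mathrm{lo}(v)&:=\max_i\big(\xi(x_i)-D(v,i)\big),\\
\mathrm{hi}(v)&:=\min_i\big(\xi(x_i)+D(v,i)\big).
\end{align*}
The controller keeps an integer $\psi$, initially $\xi(a_0)$. At $v$, it moves $\psi$ one unit toward $\lfloor(\mathrm{lo}(v)+\mathrm{hi}(v))/2\rfloor$. It leaves $\psi$ unchanged if it is already there or if no marks remain.

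Let $v$ carry a mark, and let $v_0,\dots,v_t=v$ be the path to it. Let $\kappa$ be either $V^2$ or the value of $\lambda(v)$ for $k=1$. Both are integers. Each interval
\begin{equation*}
\mathcal{I}_h:=[\mathrm{lo}(v_h)-\kappa,\ \mathrm{hi}(v_h)+\kappa]
\end{equation*}
contains $\xi(u)$ for some cell $u$, and for $h=0$ we can take $u\in\mathcal{U}(a_0)$. For $\kappa=\lambda(v)$, this follows from $(*)$. For $\kappa=V^2$, use an optimal strategy for the two marks that attain $\mathrm{lo}(v_h)$ and $\mathrm{hi}(v_h)$. Thus, each $\mathcal{I}_h$ contains its rounded midpoint, and $\xi(a_0)$ is within one unit of $\mathcal{I}_0$.

By the definitions of $\mathrm{lo}$ and $\mathrm{hi}$, each point of $\mathcal{I}_h$ is within one unit of $\mathcal{I}_{h+1}$. By induction, $\psi\in\mathcal{I}_h$ after the move at $v_h$. In particular, $|\psi-\xi(x_i)|\leq\kappa$ for every mark $i$ at $v$.

Run this rule for both $\xi^+$ and $\xi^-$. Let a point of $\mathbb{Z}^2$ start at $a_0$ and, at each step, change each of its coordinates $\xi^\pm$ by one unit toward the corresponding $\psi$. In a tie, use either sign. Each difference is at most two before this move and at most one after it. The agent occupies the coordinatewise projection of this point onto the grid. The projection does not increase distances, so the cost at $v$ is at most $\kappa+1$. This proves $\alpha_2\leq1$ and $\beta_1\leq1$.

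On $\mathcal{T}_0(P_0)$, we have $V^2\leq\mathcal{J}^*$, so this controller has loss $1$. The values of $\mathrm{lo}$ and $\mathrm{hi}$ at a range are the maximum and minimum, respectively, of their values at its individual states. One backward pass over the transitions computes these values. With diagonal moves, use the original two coordinates as $\xi$. The pair of integers $\psi$ then makes legal moves itself, and the extra unit disappears.
\end{proof}

\begin{proof}[Proof of part 2]
Number the ring cells modulo $2r$, and let $h:=\lfloor r/2\rfloor$. Consider the coordinatewise projection onto the rectangle bounded by the ring. It maps free cells to ring cells, fixes the ring, and maps legal moves to legal moves. Thus, it does not increase the distance to any target on the ring, and $d$ agrees with the cyclic distance on the ring.

Take a tree that starts with an unmarked path, as long as the diameter of the free region, and ends this path at a node $v^*$. Two branches, each with $(k+1)r$ nodes, leave $v^*$. Give $v^*$ and every node of both branches two marks, with targets $0$ and $r$. Add the target $h$ at the end of the first branch and the target $r+h$ at the end of the second.

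Every strategy incurs a cost of at least $(3r-1)/4$. Indeed, if all its costs are less than $r$, its projection avoids the cells $0$ and $r$ from $v^*$ onward. The projection then stays in one open arc, which by symmetry we take to be $(r,2r)$. At the end of the first branch, it is at a cell $r+j$ with $0<j<r$. The three distances there are $j$, $r-j$, and $r-|j-h|$, and
\begin{equation*}
\max\{j,r-j\}+r-|j-h|\geq(3r-1)/2.
\end{equation*}
Hence, one of them is at least $(3r-1)/4$.

Next, we show that $\lambda(v)\leq\lceil r/2\rceil$ for every $v$. By symmetry, suppose that $v$ is not on the second branch. Let the agent reach $h$ by $v^*$ and stay there on the first branch. Given at most $k$ marks, the second branch has $r$ consecutive nodes that carry none of them. On these nodes, the agent moves from $h$ to $r+h$, and then it stays. Both cells are within $\lceil r/2\rceil$ of $0$ and $r$. The trajectory along the path to $v$ does not depend on the chosen marks, so $(*)$ gives the bound. Therefore,
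\begin{equation*}
\beta_k\geq\frac{3r-1}{4}-\frac{r+1}{2}=\frac{r-3}{4}.
\end{equation*}

For the last claim, take two Subset Sum instances of size $(L,B)$, and set $k:=\lceil\log_2(LB)\rceil$. The tree has $N=O(k)$ marks. Use the hidden system of Section \ref{sec_lower} with the first $N$ primes, any $k+1$ of which have a product larger than $LB$. Insert $L+1$ nodes at the start of each branch. On these nodes, run the filter for the corresponding instance at one tick per decision. Give the inserted nodes marks with targets $0$ and $r$, and never switch off these marks or those at $v^*$. This system has size polynomial in $L\log B$.

Suppose that exactly one instance is positive, say the first. On the second branch, at most $k$ of the filtered marks remain on, and the agent knows which ones. The strategy above then gives $\mathcal{J}^*\leq\lceil r/2\rceil$. A controller with loss less than $(r-3)/4$ has cost less than $(3r-1)/4$. All marks can remain on along the first branch, so the projection of its position at $v^*$ must lie in the arc $(0,r)$. Symmetrically, it must lie in $(r,2r)$ if only the second instance is positive.

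Thus, running the controller up to $v^*$ selects a positive instance from any pair that contains one. Apply this selection to the two instances obtained by fixing $y_1$, then $y_2$, and so on, and check the resulting vector. An instance whose target sum becomes negative is discarded. This decides Subset Sum in polynomial time.
\end{proof}

\section*{Appendix B - Derivation for Linear Plants}

In this appendix, we prove Theorem \ref{thm_linear}. We use the following form of Helly's theorem. For finitely many continuous convex functions on a compact convex subset of $\mathbb{R}^m$, the minimum of their maximum equals that of some subfamily of at most $m+1$ functions.

\begin{proof}[Proof of part 1]
Let $m:=d_a+d_u$, and fix a scenario tree. All functions $Q_v^I$ are continuous and convex. Let $I_j(v)$ be the set of marks at $v$ or at most $j$ levels below it. We claim that
\begin{equation}\label{eq_helly}
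Q_v^{I_j(v)}=\bigvee\big\{Q_v^I:I\subseteq I_j(v),\ |I|\leq(m+1)^j\big\}.
\end{equation}
The right side is at most the left, and equality is clear for $j=0$. For the induction step, fix $(a,u)$ and a child $v'$. Apply Helly's theorem to the minimum over $u'$ in the term of \eqref{eq_tree} for $v'$. By the hypothesis, this term is unchanged when we keep only a suitable union of $m+1$ sets, each with at most $(m+1)^{j-1}$ marks. This proves \eqref{eq_helly}.

An optimal strategy for a set $I$ reaches $v$ with some state and action, so $\min_{a,u}Q_v^I(a,u)\leq\nu(Q_o^I)$. One more application of Helly's theorem to \eqref{eq_helly} gives
\begin{equation}\label{eq_window}
\min_{a,u}Q_v^{I_{N-1}(v)}(a,u)\leq V^k,\quad\nu\big(Q_o^{I_{N-1}(o)}\big)\leq V^k.
\end{equation}

We now average over shifted windows, in the spirit of \cite{HM}. For $\sigma\in\{0,\dots,N-1\}$, cut the tree into pieces that start at the root and at all depths congruent to $\sigma$ modulo $N$. By \eqref{eq_window}, each piece has a nominal initial state and controls whose nominal costs are at most $V^k$. For the piece at the root, this state is $a_0$.

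Apply these controls to the actual plant. At $j$ levels into a piece, the actual and nominal states differ by at most $\|F^j\|\operatorname{diam}(\mathcal{A})$, and they agree on the piece at the root. Thus, a mark at depth $t$ has cost at most
\begin{equation*}
V^k+L_c\operatorname{diam}(\mathcal{A})\,\|F^{(t-\sigma)\bmod N}\|.
\end{equation*}
At each node, use the mean of the $N$ controls obtained in this way. By linearity, the resulting state is the mean of the $N$ actual states. Convexity of the costs then gives the stated bound.
\end{proof}

\begin{proof}[Proof of part 2]
Let $\mathcal{A}=\mathcal{U}=[0,1]^2$, $f(a,u)=u$, and $a_0=(1/2,1/2)$. The nonzero cost functions are $(a^j-(u^1+u^2)/2)^+$ and $a^j$, for $j=1,2$, where superscripts denote coordinates. Take the complete binary tree of depth $N:=\lceil\log_2k\rceil+4$, and regard the root as a first child. Each $j$-th child has one mark. Its cost function is $a^j$ at a leaf and $(a^j-(u^1+u^2)/2)^+$ at any other node.

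Call $a^j$ the \textit{load} of a $j$-th child. At an inner node, the agent selects the loads of the two children. It pays the amount by which their mean falls short of the current load. At a leaf, it pays the load. Along the path that always follows a child with the larger load, the $N+1$ costs sum to at least $1/2$. Hence, $\nu(Q_o)\geq1/(2N+2)$.

It remains to show that $\lambda(v)=0$ for every $v$, since then $R_o=Q_o$. Given $|I|\leq k$, define the \textit{capacity} of a node as the fraction of the leaves of its subtree that have no mark in $I$. The capacity of an inner node is the mean of those of its children. Thus, from a node whose load is at most its capacity, the agent can continue at zero cost on $I$. Every node at depth one or two has capacity at least $1-k/2^{N-2}\geq3/4$.

Along a path from the root to a leaf through $v$, use the loads $1/2,1/4,0,0,\dots$. Give the siblings of the nodes at depths $1,2,3,\dots$ the loads $3/4,1/2,0,\dots$. These choices incur no cost on the path and do not depend on $I$. The load of each sibling is at most its capacity. By $(*)$, $\lambda(v)=0$.
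\end{proof}

\end{document}
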